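\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Proposition A}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ZN}{\mathbb{Z}_N}

\title{The Exact Trade-off Between Test Power and Dependence on Ancillary
Statistics: A Characterization and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vexler and Landsittel showed that a statistic with a monotone likelihood ratio
is most powerful if it is independent, under both hypotheses, of an ancillary
statistic with which it determines the data. We replace this sufficient
condition by an equivalence that holds at every degree of dependence. For
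finitely many test statistics with a joint density, we determine exactly which
bounds on mutual information, under the null and under the alternative, can be
met by a common ancillary complement. The answer involves only power functions.
In particular, there is one ancillary statistic on which the dependence of each
competing statistic equals its integrated loss of power. We then find the
largest loss of power at a fixed level that is compatible with given amounts of
dependence. In regular cases it is of the order of the mutual information
raised to the power $2/3$, and we obtain the best constant. Maximal correlation
and distance correlation give no such guarantee.
\end{abstract}

\section{Introduction}\label{sec:intro}

An ancillary statistic cannot distinguish between two hypotheses, yet it can
certify that another statistic does so optimally. The certificate requires exact
independence, which is seldom available. This paper determines what can be
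certified when the independence is only approximate.

A small example shows the issue. Let $X_1,X_2$ be independent $N(\mu,1)$
observations, and test $\mu=0$ against $\mu=\theta>0$. The difference
$V=X_1-X_2$ is ancillary. The most powerful (MP) statistic $X_1+X_2$ is
independent of $V$, and the inferior statistic $X_1$ is not. However, the mutual
information between $X_1$ and $V$ equals $\frac12\log2$ for every $\theta$,
while the power lost by using $X_1$ tends to zero with $\theta$. Dependence on
this ancillary detects the loss but does not measure it.

Three questions follow. How much power can a statistic lose if its dependence on
an ancillary is small? Can the ancillary be chosen so that dependence measures
the loss exactly, for several competing statistics at once? Which measure of
dependence should be used?

Vexler and Hutson \cite{VH} characterized MP statistics through sufficiency and
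showed that removing dependence on an ancillary can improve a test. The main
result of Vexler and Landsittel \cite[Proposition~2]{VL} derives the MP property
from exact independence. They treat approximate independence as a design
principle without an optimality guarantee, raise the question of how to select
the ancillary, and suggest mutual information, maximal correlation and distance
correlation for further study.

We answer the three questions for simple hypotheses and finite samples.
Proposition~\ref{p:main} is a necessary and sufficient condition for the
existence of an ancillary complement with prescribed bounds on dependence. The
theorem of \cite{VL} is one direction of it, for one statistic and bounds equal
to zero. Propositions~\ref{p:level} and~\ref{p:rate} give the sharp guarantee at
a fixed significance level. Proposition~\ref{p:max} shows that, of the three
suggested measures, only mutual information gives a general guarantee.

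\begin{remark}[Earlier work on complements]
The link between ancillarity, sufficiency and independence goes back to Basu
\cite{Basu}. Hallin, Werker and Zhou \cite{HWZ} recently addressed the choice
among maximal ancillary $\sigma$-fields by an asymptotic criterion, with the aim
of eliminating nuisance parameters. Independent complements of one statistic
were studied by Rokhlin \cite{Rokhlin}. The closest antecedent of our
construction is Sudakov's theorem \cite{Sudakov} that two statistics with a
joint density have a common independent complement under one probability law. We
need a complement that is independent of each statistic under a different law
and is also ancillary. We construct it directly. The proof uses the idea of the
one-time pad \cite{Shannon} and a form of the Romanovsky--Sudakov lemma on
independent partitions \cite{RS}.
\end{remark}

\begin{remark}[Earlier work on information and risk]
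It is known that a divergence can be written as an integral of testing risks
\cite{LV}. This fact and the chain rule give the necessity half of
Proposition~\ref{p:main}; the main work is the converse. Square-root bounds on
excess risk in terms of lost information appear in \cite{GLW,OAL}, and the
improvement of such exponents under a margin condition is familiar in
classification \cite{AT}. Our contribution here is the exact worst case, under
separate constraints on ancillary dependence for the two hypotheses.
\end{remark}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:res} states the
results and gives examples concerning their assumptions. Section~\ref{sec:app}
treats location tests and multivariate mean tests, and Section~\ref{sec:con}
discusses the scope of the results. The proofs are in the Appendix.

\section{Notation and preliminary facts}\label{sec:not}

The data $D$ take values in a standard Borel space and have law $P_k$ under
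$H_k$, $k\in\{0,1\}$. We write $\E_k$ for the expectation under $P_k$ and put
$M=(P_0+P_1)/2$. A statistic is a Borel function of $D$ with values in a
standard Borel space, and $P_k^T$ is the law of $T$ under $H_k$.

A statistic $V$ is \emph{ancillary} if $P_0^V=P_1^V$. It is a
\emph{complement} of $T$ if $D$ is $M$-almost surely a Borel function of
$(T,V)$. Dependence under $H_k$ is measured by the mutual information
\[
I_k(T;V)=\KL\bigl(P_k^{T,V}\,\big\|\,P_k^T\otimes P_k^V\bigr),
\]
where $\KL$ is the Kullback--Leibler divergence with natural logarithms.

For $0<\alpha<1$, let $\beta_T(\alpha)$ be the largest power of a possibly
randomized level-$\alpha$ test based on $T$. Thus $\beta_D(\alpha)$ is the MP
power. If $T$ is real and has a nondecreasing likelihood ratio, then
$\beta_T(\alpha)$ is the power of the test that rejects for large $T$. In this
notation, the result to be improved reads as follows.

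\begin{known}[{\cite[Proposition~2]{VL}}]
If $T$ has an ancillary complement $V$ with $I_0(T;V)=I_1(T;V)=0$, then
$\beta_T=\beta_D$.
\end{known}

The function $\beta_T$ is concave and nondecreasing, so it is determined by its
conjugate:
\begin{equation}\label{eq:conj}
G_T(c)=\sup_{\alpha}\{\beta_T(\alpha)-c\alpha\},\qquad
\beta_T(\alpha)=\inf_{c\ge0}\{G_T(c)+c\alpha\}.
\end{equation}
Here $G_T(c)$ is the best net power when type I error is charged at the price
$c$. For $0<w<1$, define the \emph{integrated loss of power}
\begin{equation}\label{eq:Delta}
\Delta_w(T)=\int_0^\infty\{G_D(c)-G_T(c)\}\,\omega_w(c)\,dc,\qquad
\omega_w(c)=\frac{w(1-w)}{c\,(1-w+wc)}.
\end{equation}
The integrand is continuous and nonnegative. Hence $\Delta_w(T)=0$ if and only
if $\beta_T=\beta_D$. We show in the Appendix that $\Delta_w(T)\le\log2$. If
$\beta_T\ge\beta_{T'}$, with strict inequality at some level, then
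$\Delta_w(T)<\Delta_w(T')$.

Our existence results use one condition on the statistics $T_1,\dots,T_m$.
\begin{enumerate}
\item[(C)] The law of $(T_1,\dots,T_m)$ under $M$ is absolutely continuous with
respect to a product of $m$ atomless probability laws. If $m=1$, the conditional
law of $D$ given $T_1$ is also $M$-almost surely atomless.
\end{enumerate}
For example, (C) holds if $D$ has a density on $\mathbb R^n$, $n\ge2$, under
both hypotheses, and $(T_1,\dots,T_m)\in\mathbb R^m$ is continuously
differentiable with Jacobian of rank $m$ on an open set of full measure.

\section{Equivalence of ancillary dependence and power loss: results and
examples}\label{sec:res}

We begin with the main result.

\begin{proposition}\label{p:main}
Let $T_1,\dots,T_m$ satisfy \textup{(C)}, and let $d_{jk}\in[0,\infty)$ for
$1\le j\le m$ and $k\in\{0,1\}$. The following statements are equivalent.
\begin{enumerate}
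\item[\textup{(a)}] There is an ancillary statistic $V$ that is a complement of
every $T_j$ and satisfies $I_k(T_j;V)\le d_{jk}$ for all $j$ and $k$.
\item[\textup{(b)}] $\Delta_w(T_j)\le(1-w)d_{j0}+wd_{j1}$ for all $j$ and all
$0<w<1$.
\end{enumerate}
The implication from \textup{(a)} to \textup{(b)} does not require
\textup{(C)}. Moreover, under \textup{(C)}:
\begin{enumerate}
\item[\textup{(c)}] For each $0<w<1$, there is a common ancillary complement $V$
such that
\[
(1-w)I_0(T_j;V)+wI_1(T_j;V)=\Delta_w(T_j),\qquad j=1,\dots,m.
\]
No ancillary complement of $T_j$ gives a smaller value of the left side.
\item[\textup{(d)}] If $\KL(P_1\|P_0)<\infty$, there is a common ancillary
complement $V$ that is independent of each $T_j$ under $H_0$ and satisfies
\[
I_1(T_j;V)=\KL(P_1\|P_0)-\KL\bigl(P_1^{T_j}\big\|P_0^{T_j}\bigr),
\qquad j=1,\dots,m.
\]
\end{enumerate}
In each case $V$ can be taken to be a nonrandomized statistic, uniform on
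$[0,1]$ under both hypotheses.
\end{proposition}

Informally, lost power is the only obstruction to independence from an ancillary
complement, and using the same ancillary for all the competitors costs nothing.
Relative to the ancillary in (c), ordering the statistics by dependence is the
same as ordering them by integrated loss of power. Proposition~A is the
implication from (a) to (b) with $m=1$ and $d_{10}=d_{11}=0$.

\begin{remark}[Approximate ancillarity and partial reconstruction]\label{r:approx}
Let $V$ be any complement of $T$, and let $\nu$ be any probability law on its
range. The implication from (a) to (b), and hence the upper bounds on power loss
below, remain true with $I_k(T;V)+\KL(P_k^V\|\nu)$ in place of $I_k(T;V)$. If
$V$ is not a complement, the bounds apply with $(T,V)$ in place of $D$. They
then give a quantitative form of \cite[Proposition~1]{VL}.
\end{remark}

The next two examples show that (b) need not imply (a) without (C).

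\begin{example}[A statistic with an atom]
Let $T$ be constant and $P_0\ne P_1$. Then (b) holds with
$d_{10}=d_{11}=\log2$. A complement of $T$ determines $D$, so it cannot be
ancillary.
\end{example}

\begin{example}[No joint density]
Let $D=(X_1,X_2,X_3)$ have independent normal coordinates, of which only the
first changes its mean under $H_1$. Both $T_1=X_1$ and $T_2=(X_1,X_2)$ are
sufficient, so (b) holds with all $d_{jk}=0$. If $V$ satisfied (a), then, given
$X_1$, the variable $X_2$ would be both a function of $V$ and independent of
$V$. This is impossible.
\end{example}

We turn to a fixed significance level. Put
\[
\Psi_w(\alpha,\beta)=\int_0^\infty\{\beta-c\alpha-G_T(c)\}_+\,\omega_w(c)\,dc.
\]
This quantity depends only on the two laws of $T$.

\begin{proposition}\label{p:level}
Let $\mu_1\ll\mu_0$ be atomless probability laws on $\mathbb R$, and compute
$\beta_T$ and $G_T$ from them. Fix $0<\alpha<1$,
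$\beta\in[\beta_T(\alpha),1]$ and $d_0,d_1\in[0,\infty)$. The following
statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] There is a testing problem with $\beta_D(\alpha)=\beta$ in
which a statistic $T$ has the laws $\mu_0,\mu_1$ and has an ancillary complement
$V$ with $I_k(T;V)\le d_k$, $k\in\{0,1\}$.
\item[\textup{(b)}] $\Psi_w(\alpha,\beta)\le(1-w)d_0+wd_1$ for all $0<w<1$.
\end{enumerate}
\end{proposition}

Let $\delta^*(d_0,d_1)$ be the largest value of $\beta-\beta_T(\alpha)$ allowed
by (b). It is the best possible bound on the loss of power that uses only the
laws of $T$ and the bounds $d_0,d_1$. In regular cases it can be estimated
explicitly.

\begin{proposition}\label{p:rate}
In the setting of Proposition~\ref{p:level}, suppose that $L=d\mu_1/d\mu_0$ has
a density $q$ under $\mu_0$. Choose $c$ with $\mu_0(L>c)=\alpha$.
\begin{enumerate}
\item[\textup{(i)}] If $q\le\bar q<\infty$, then in every problem in which $T$
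has the laws $\mu_0,\mu_1$, every ancillary complement $V$ satisfies
\begin{equation}\label{eq:bound}
\beta_D(\alpha)-\beta_T(\alpha)\le
\Bigl(\frac{9\bar q c^2}{32}\Bigr)^{1/3}
\Bigl\{\sqrt{c\,I_0(T;V)}+\sqrt{I_1(T;V)}\Bigr\}^{4/3}.
\end{equation}
\item[\textup{(ii)}] If $q$ is continuous and positive at $c$, then, as
$d_0+d_1\downarrow0$,
\[
\delta^*(d_0,d_1)\sim\Bigl(\frac{9q(c)c^2}{32}\Bigr)^{1/3}
\bigl(\sqrt{c\,d_0}+\sqrt{d_1}\bigr)^{4/3}.
\]
\end{enumerate}
\end{proposition}

Taking $L$ uniform on $(0,2)$ shows that neither the exponent nor the constant
$9/32$ in \eqref{eq:bound} can be improved.

Finally, let $\rho_k(T;V)$ be the maximal correlation under $H_k$, that is, the
supremum of the correlations between square-integrable functions of $T$ and of
$V$. Like mutual information, it vanishes only under independence and is
unchanged by one-to-one transformations of either statistic.

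\begin{proposition}\label{p:max}
Let $T$ satisfy \textup{(C)} with $m=1$. For every $\varepsilon>0$, there is a
complement $V$ of $T$, uniform on $[0,1]$ under both hypotheses, with
$\rho_0(T;V)\le\varepsilon$ and $\rho_1(T;V)\le\varepsilon$.
\end{proposition}

This holds however poor the statistic $T$ is. A small maximal correlation with
an ancillary complement therefore implies nothing about power by itself.

\begin{remark}[Distance correlation]
Let $T$ be real and integrable under both hypotheses. Applying the maximal
correlation bound to $e^{isT}$ and $e^{itV}$ in the definition of distance
covariance \cite{SRB} gives
\[
\mathrm{dCov}_k^2(T,V)\le\rho_k^2(T;V)\,\E_k|T-T'|\,\E_k|V-V'|,
\]
where primes denote independent copies. The marginal laws in
Proposition~\ref{p:max} do not depend on $\varepsilon$. Hence both distance
correlations can also be made arbitrarily small.
\end{remark}

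\section{Applications}\label{sec:app}

\subsection{Tests of location}

\paragraph{The residual vector.}
Let $X_i=\mu+e_i$, $1\le i\le n$, where the joint law of the errors is free of
$\mu$, and let $T$ be translation equivariant. The vector
$V=(X_i-\bar X)_{i\le n}$ is an ancillary complement of $T$. Its mutual
information $I$ with $T$ does not depend on $\mu$. Proposition~\ref{p:level}
with $d_0=d_1=I$ therefore bounds the loss of power against every alternative.
Under the assumptions of Proposition~\ref{p:rate}(i), the loss is at most
$(9\bar qc^2/32)^{1/3}(1+\sqrt c)^{4/3}I^{2/3}$.

\paragraph{A normally distributed test statistic.}
Suppose only that $T$ is $N(0,1)$ under $H_0$ and $N(\theta,1)$ under $H_1$,
with $\theta>0$. Let $\phi$ be the standard normal density and $z_\alpha$ its
upper $\alpha$-quantile. Then $c=\exp(\theta z_\alpha-\theta^2/2)$ and
$q(c)c^2=\phi(z_\alpha-\theta)/\theta$. For a test of level $0.05$ and power
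$0.95$, the worst-case loss is asymptotic to a constant, approximately $0.21$,
times $(\sqrt{d_0}+\sqrt{d_1})^{4/3}$.

\paragraph{Linear statistics.}
For a sample of size $n\ge2$ from $N(0,1)$ or $N(\theta,1)$, let
$T_j=\sum_ia_{ji}X_i$ be linearly independent forms. Their efficiencies are
$\mathrm{eff}_j=(\sum_ia_{ji})^2/(n\sum_ia_{ji}^2)$.
Proposition~\ref{p:main}(d) gives one ancillary complement with
\[
I_0(T_j;V)=0,\qquad I_1(T_j;V)=\tfrac12n\theta^2(1-\mathrm{eff}_j)
\quad\text{for all }j.
\]
For the statistic $X_1$ of the Introduction, these values are $0$ and
$\theta^2/2$.

\subsection{Comparing two multivariate mean tests}

Vexler and Landsittel compare Hotelling's statistic
$T_1=n\bar X^\top S^{-1}\bar X$ with the trace-normalized statistic
$T_2=np\,\bar X^\top\bar X/\mathrm{tr}(S)$ through their dependence on one
ancillary. Here $S$ is the covariance matrix of a sample of $n$ vectors in
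$\mathbb R^p$. Assume that $n>p\ge2$ and that the sample has a density under
both hypotheses.

The gradients of $T_1$ and $T_2$ with respect to a common translation of the
observations are proportional to $S^{-1}\bar X$ and $\bar X$. They are linearly
independent whenever $\bar X$ is nonzero and is not an eigenvector of $S$. Both
statistics are rational functions, so their Jacobian has rank two on an open set
of full measure, and (C) holds. By Proposition~\ref{p:main}(c), each such pair
of hypotheses has an ancillary for which comparison by weighted mutual
information is exactly comparison by integrated power. No moment or ellipticity
assumption is needed.

\section{Conclusion}\label{sec:con}

The least weighted dependence of a test statistic on an ancillary complement
equals its integrated loss of power. Under (C), one ancillary attains this
minimum for finitely many statistics at once. Approximate independence, measured
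by mutual information, thus has a sharp meaning in terms of power.

The upper bounds on power loss apply to any available ancillary complement, and
to every pair of laws in a composite problem. The optimal ancillary, in
contrast, depends on the two laws, and our proof of its existence is not
constructive. That existence cannot extend to all composite models, because a
boundedly complete model has only constant ancillaries. We leave open when the
optimal ancillary can be chosen to be smooth.

\section*{Appendix}

By a Borel isomorphism we assume that $D\in[0,1]$. We use the following standard
fact. If the conditional distribution function $F(\cdot\mid T)$ of $D$ is almost
surely continuous, then $U=F(D\mid T)$ is uniform and independent of $T$, and
$D$ is almost surely a function of $(T,U)$. We call $U$ the \emph{conditional
rank} of $D$. Arithmetic in $\ZN=\{0,\dots,N-1\}$ is modulo $N$.

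\subsection*{Construction of the common complement}

We build $V$ one digit at a time. Each digit is a discretized conditional rank
plus a key. The key is almost a function of one statistic, which can therefore
decode the digit. It is also exactly balanced with respect to the other
statistics, under all the laws involved. Lemma~\ref{l:key} provides the key, and
Lemma~\ref{l:pure} removes the randomization.

\begin{lemma}\label{l:key}
On a standard Borel probability space, let $T$ have an atomless law $\mu$, and
let the conditional law of $T$ given $W$ be almost surely absolutely continuous
with respect to $\mu$. Let $H$ be an integrable random vector, $N\ge2$ and
$0<\varepsilon<1$. Then there are a Borel function $\kappa$ with values in $\ZN$
and nonnegative random variables $x_l$, $l\in\ZN$, with sum one, such that
\[
\E(x_lH\mid W)=N^{-1}\E(H\mid W)\quad\text{for all }l,\qquad
\E\,x_{\kappa(T)}\ge1-2\varepsilon.
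\]
\end{lemma}

\begin{proof}
We may assume that $T$ is uniform on $[0,1]$. Let $\kappa_n(t)$ be the $n$th
digit of $t$ in base $N$, and put
\[
y_{nl}=\ind\{\kappa_n(T)=l\}-\frac1N,\qquad
e_{nl}=\E(y_{nl}H\mid W),\qquad
\Sigma=\E\Bigl(\frac{HH^\top}{1+|H|}\Bigm|W\Bigr).
\]
For almost every value of $W$, the vector measure
$B\mapsto\E(\ind\{T\in B\}H\mid W)$ has an integrable Lebesgue density. As a
function of $T$, the variable $y_{nl}$ is bounded, has mean zero and has period
$N^{1-n}$. The Riemann--Lebesgue lemma for periodic functions gives
$e_{nl}\to0$ almost surely.

If $\Sigma a=0$, then $a^\top H=0$ almost surely given $W$, and so
$a^\top e_{nl}=0$. Thus $e_{nl}$ lies in the range of $\Sigma$, and
$\Sigma\Sigma^+e_{nl}=e_{nl}$, where $\Sigma^+$ is the Moore--Penrose inverse.
Choose $n$ so that the $W$-measurable event
$\Omega_n=\{\max_l|\Sigma^+e_{nl}|\le\varepsilon/N\}$ has probability at least
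$1-\varepsilon$. Set $\kappa=\kappa_n$ and
\[
x_l=\frac1N+(1-\varepsilon)\ind_{\Omega_n}
\Bigl(y_{nl}-\frac{H^\top\Sigma^+e_{nl}}{1+|H|}\Bigr).
\]
These variables sum to one because $\sum_ly_{nl}=0$. They are nonnegative
because $x_l\ge\{1-(1-\varepsilon)(1+\varepsilon)\}/N$. Next,
\[
\E\{(x_l-N^{-1})H\mid W\}
=(1-\varepsilon)\ind_{\Omega_n}(e_{nl}-\Sigma\Sigma^+e_{nl})=0.
\]
Finally, $x_{\kappa(T)}\ge1-\varepsilon$ on $\Omega_n$, which gives the last
assertion.
\end{proof}

In the next two lemmas, $Q$ is a law for $D$, expectations are taken under $Q$
unless an auxiliary space is specified, and $h=h(D)$ is an integrable vector.
The statistics $T$ and $S$ satisfy $Q^{T,S}\ll\mu\otimes\nu$ for some atomless
probability laws $\mu$ and $\nu$. The first of these lemmas is a form of the
Romanovsky--Sudakov lemma \cite{RS}. We include a proof by the extreme-point
method of \cite{Lind}.

\begin{lemma}\label{l:pure}
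Let $\varphi_l(D)\ge0$, $l\in\ZN$, have sum one. There is a statistic $Z$ with
values in $\ZN$ such that, for all $l$,
\[
\E(\ind\{Z=l\}h\mid T)=\E(\varphi_lh\mid T),\qquad
\E(\ind\{Z=l\}h\mid S)=\E(\varphi_lh\mid S).
\]
\end{lemma}

\begin{proof}
Consider all families $(\varphi_l')$ of nonnegative functions with sum one that
give the same conditional expectations as $(\varphi_l)$. They form a nonempty,
convex, weak$^*$ compact subset of $L^\infty(Q)^N$. This set has an extreme
point $(\varphi'_l)$ by the Krein--Milman theorem. We show that it consists of
indicators.

If it does not, two of its components are bounded away from zero on a set $A$
with $Q(A)>0$. It suffices to find a bounded $g\ne0$, vanishing outside $A$,
with
\begin{equation}\label{eq:thin}
\E(gh\mid T)=\E(gh\mid S)=0.
\end{equation}
Indeed, we can then add a small multiple of $\pm g$ to one of the two components
and subtract it from the other, contrary to extremality.

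We may take $\mu$ and $\nu$ to be Lebesgue measure on $[0,1]$. Let $a(t,s)$ and
$b(t,s)$ be Borel densities of the images of $\ind_AQ$ and $\ind_AhQ$ under
$(T,S)$. The set $F=\{a>0\}$ has area $|F|>0$. Fix $n>2p$, where $p$ is the
dimension of $h$. Two applications of Jensen's inequality give
\[
\int\prod_{i,j=1}^n\ind_F(t_i,s_j)\,dt_1\cdots dt_n\,ds_1\cdots ds_n
\ge|F|^{n^2}>0.
\]
Hence the integrand equals one on a Borel set $\Gamma$ of positive measure
contained in a box $\prod_iJ_i\times\prod_jJ'_j$, where the intervals $J_i$ are
pairwise disjoint and so are the intervals $J'_j$.

At each point of $\Gamma$, consider the equations
\[
\sum_ju_{ij}b(t_i,s_j)=0\quad(1\le i\le n),\qquad
\sum_iu_{ij}b(t_i,s_j)=0\quad(1\le j\le n).
\]
These are $2np<n^2$ scalar equations. They have a solution $u$ of norm one,
which Gaussian elimination selects in a Borel way. After shrinking $\Gamma$ and
changing the sign of $u$ if necessary, one fixed coordinate of $u$ is positive
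throughout $\Gamma$. Put $u=0$ outside $\Gamma$.

For $(t_i,s_j)\in J_i\times J'_j$, let $\gamma(t_i,s_j)$ be the integral of
$u_{ij}$ over the other $2n-2$ variables. Put $\gamma=0$ elsewhere. Then
$|\gamma|\le1$, and $\gamma\ne0$ on a subset of $F$ of positive area. By
Fubini's theorem and the equations, $\int\gamma b\,ds=0$ for almost every $t$,
and $\int\gamma b\,dt=0$ for almost every $s$. Thus $g=\ind_A\gamma(T,S)$ is
nonzero and satisfies \eqref{eq:thin}.
\end{proof}

\begin{lemma}\label{l:step}
Let $0<\varepsilon<1$. For every sufficiently large power of two $N$, there is a
statistic $Z$ with values in $\ZN$ such that
\begin{enumerate}
\item[\textup{(i)}] $Q(Z=l\mid T)=1/N$ for all $l$;
\item[\textup{(ii)}] $\E(\ind\{Z=l\}h\mid S)=\E(h\mid S)/N$ for all $l$;
\item[\textup{(iii)}] $\E|D-\psi(T,Z)|\le3\varepsilon$ for some Borel function
$\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
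The conditional law of $S$ given $T$ is absolutely continuous with respect to
$\nu$. The conditional law of $D$ given $T$ is therefore atomless. Let $U$ be
the conditional rank and $Y=\lfloor NU\rfloor$. By martingale convergence, for
large dyadic $N$ there is a function $\psi_0$ with values in $[0,1]$ such that
$\E|D-\psi_0(T,Y)|\le\varepsilon$.

On an auxiliary space, draw $T$ from $Q^T$. Given $T$, draw independent
variables $D_i$, $i\in\ZN$, with laws $Q(\cdot\mid T,Y=i)$. Almost surely,
$T(D_i)=T$ and $Y(D_i)=i$. Put
\[
W=(S(D_i))_{i\in\ZN},\qquad H=(h(D_i))_{i\in\ZN}.
\]
Since $Q(\cdot\mid T,Y=i)\le NQ(\cdot\mid T)$, the vector $H$ is integrable, and
the law of $(T,W)$ is absolutely continuous with respect to
$Q^T\otimes\nu^{\otimes N}$. Lemma~\ref{l:key} applies and gives $\kappa$ and
$(x_l)$.

Given all these variables, draw a key $K\in\ZN$ with probabilities $x_l$. Draw
$\iota$ uniformly from $\ZN$, independently of everything else, and put
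\[
D^*=D_\iota,\qquad Z^*=\iota+K.
\]
Then $D^*$ has law $Q$, and $Z^*$ is uniform and independent of $T$. For every
bounded Borel function $f$, Lemma~\ref{l:key} gives
\begin{align*}
\E\bigl[\ind\{Z^*=l\}h(D^*)f(S(D^*))\bigr]
&=\frac1N\sum_i\E\bigl[x_{l-i}\,h(D_i)f(S(D_i))\bigr]\\
&=\frac1{N^2}\sum_i\E\bigl[h(D_i)f(S(D_i))\bigr]
=\frac1N\int hf(S)\,dQ.
\end{align*}
Also, $Y(D^*)=Z^*-\kappa(T)$ whenever $K=\kappa(T)$. This event has probability
at least $1-2\varepsilon$.

Apply Lemma~\ref{l:pure} to $\varphi_l(x)=\Pr(Z^*=l\mid D^*=x)$, after appending
the indicators $\ind\{Y=i\}$, $i\in\ZN$, to the vector $h$. The resulting
statistic $Z$ satisfies (ii), and $(T,Y,Z)$ has the same law as
$(T,Y(D^*),Z^*)$. This proves (i), and it proves (iii) with
$\psi(t,z)=\psi_0(t,z-\kappa(t))$.
\end{proof}

\begin{lemma}\label{l:frame}
Assume \textup{(C)}, and let $R_1,\dots,R_m$ be probability laws equivalent to
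$M$. There is a common complement $V$ of $T_1,\dots,T_m$ that is uniform on
$[0,1]$ under each of $P_0,P_1,R_1,\dots,R_m$ and is independent of $T_j$ under
$R_j$ for every $j$.
\end{lemma}

\begin{proof}
If $m=1$, let $T_2$ be the conditional rank of $D$ given $T_1$ under $M$, and
put $R_2=M$. We may thus assume that $m\ge2$.

We construct statistics $Z_n\in\mathbb Z_{N_n}$, with $N_n\ge2$, such that every
cell $A=\{Z_1=z_1,\dots,Z_n=z_n\}$ satisfies
\begin{equation}\label{eq:cell}
P_0(A)=P_1(A)=R_i(A\mid T_i)=(N_1\cdots N_n)^{-1},\qquad i=1,\dots,m.
\end{equation}
For $n=0$, the only cell is the whole space.

At stage $n\ge1$, take $j\in\{1,\dots,m\}$ congruent to $n$ modulo $m$. On each
cell $A$ of stage $n-1$, apply Lemma~\ref{l:step} with
\[
Q=R_j(\cdot\mid A),\qquad T=T_j,\qquad S=(T_i)_{i\ne j},\qquad
\varepsilon=2^{-n}.
\]
Let $h$ consist of the densities of $P_0,P_1,R_1,\dots,R_m$ with respect to
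$R_j$. The assumption on $(T,S)$ follows from (C), since $Q\ll M$. There are
finitely many cells, so one value $N=N_n$ serves for all of them. This defines
$Z_n$ cell by cell.

Property (i) gives \eqref{eq:cell} for $R_j$. Property (ii) states that
\[
P(A\cap\{Z_n=l\}\cap\{S\in B\})=N_n^{-1}P(A\cap\{S\in B\})
\]
for every Borel set $B$ and every $P\in\{P_0,P_1,R_1,\dots,R_m\}$. This gives
the remaining equalities in \eqref{eq:cell}. By (iii), $D$ is within
$3\cdot2^{-n}$, in $L^1(R_j)$, of a function of $(T_j,Z_1,\dots,Z_n)$.

Put $V=\sum_nZ_n/(N_1\cdots N_n)$. By \eqref{eq:cell}, $V$ has the stated
uniformity and independence properties, and it almost surely determines all the
$Z_n$. Each index $j$ is used infinitely often. Hence $D$ is a function of
$(T_j,V)$ almost surely under $R_j$, and therefore under $M$.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:main} and Remark~\ref{r:approx}}

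\begin{proof}
Fix a statistic $T$. Put $p_k=dP_k/dM$ and $\bar p_k=\E_M(p_k\mid T)$. For
$0\le w\le1$, define
\[
s_w=(1-w)p_0+wp_1,\qquad \bar s_w=\E_M(s_w\mid T),\qquad r_w=s_w/\bar s_w,
\]
with $0/0=1$. Then $\E_M(r_w\mid T)=1$, and $p_k=\bar p_kr_k$ for
$k\in\{0,1\}$. On $\{\bar p_0\bar p_1=0\}$ we have $r_w=1$ for all $w$, almost
surely, because $p_0+p_1=2$. It follows that $w\mapsto r_w$ is almost surely
continuous on $[0,1]$.

\emph{Step 1: an information formula for $\Delta_w$.}
This step is the known integral representation \cite{LV}, in the form we need.
Let $0<w<1$. Let $\Theta\in\{0,1\}$ have $\Pr(\Theta=1)=w$, and let $D$ have law
$P_\Theta$ given $\Theta$. Write $I$ for mutual information in this joint model.
For $a,b\ge0$ and $s=(1-w)a+wb$,
\[
(1-w)a\log\frac as+wb\log\frac bs
=\int_0^1(ca-b)_+\,\omega_w(c)\,dc+\int_1^\infty(b-ca)_+\,\omega_w(c)\,dc.
\]
For $a=1$ this is Taylor's formula at $b=1$, where the left side and its first
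derivative vanish; the second derivative is $\omega_w(b)$. The other cases
follow by homogeneity and passage to the limit.

The Neyman--Pearson lemma gives $G_T(c)=\E_M(\bar p_1-c\bar p_0)_+$.
Substituting $(a,b)=(\bar p_0,\bar p_1)$ and integrating, we obtain
\[
I(\Theta;T)=\int_0^\infty\{G_T(c)-(1-c)_+\}\,\omega_w(c)\,dc.
\]
The same formula holds for $D$. Both quantities are at most $\log2$, and
subtraction gives
\begin{equation}\label{eq:info}
\Delta_w(T)=I(\Theta;D)-I(\Theta;T)=(1-w)\,i_0(w)+w\,i_1(w),
\end{equation}
where, for $0\le w\le1$, we define
\begin{equation}\label{eq:ik}
i_k(w)=\E_k\log\frac{r_k}{r_w}
=\E_M\Bigl[\bar p_k\Bigl(r_k\log\frac{r_k}{r_w}-r_k+r_w\Bigr)\Bigr]
\in[0,\infty].
\end{equation}

\emph{Step 2: necessity.}
If $V$ is any complement of $T$, the chain rule and \eqref{eq:info} give
\begin{align*}
(1-w)I_0(T;V)+wI_1(T;V)+I(\Theta;V)
&=I\bigl(V;(T,\Theta)\bigr)\\
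&=I(V;T)+I(V;\Theta\mid T)\ \ge\ \Delta_w(T).
\end{align*}
For an ancillary $V$ we have $I(\Theta;V)=0$. This proves that (a) implies (b),
and it proves the minimality in (c). Remark~\ref{r:approx} follows from the
inequality $I(\Theta;V)\le(1-w)\KL(P_0^V\|\nu)+w\KL(P_1^V\|\nu)$.

\emph{Step 3: attainable values.}
Write $r_{j,w}$ and $i_{jk}(w)$ for the quantities associated with $T_j$. Let
$w_1,\dots,w_m\in[0,1]$ be such that every $i_{jk}(w_j)$ is finite. We claim
that some common ancillary complement satisfies
\begin{equation}\label{eq:attain}
I_k(T_j;V)=i_{jk}(w_j)\qquad\text{for all }j,k.
\end{equation}
Finiteness in \eqref{eq:ik} implies that $r_{j,w_j}>0$ almost surely under both
$P_0$ and $P_1$. Hence $R_j=r_{j,w_j}M$ is a probability law equivalent to $M$.
Take $V$ from Lemma~\ref{l:frame}.

Fix $j$ and drop this index. Under $R$, the pair $(T,V)$ has law
$M^T\otimes\lambda$, where $\lambda$ is the uniform law. Since $(T,V)$
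determines $D$, its density under $P_k$ with respect to this product is
$p_k/r_w$, expressed as a function of $(T,V)$. Since $P_k^V=\lambda$, the
density of $P_k^T\otimes P_k^V$ is $\bar p_k$. Therefore
\[
I_k(T;V)=\E_k\log\frac{p_k}{r_w\bar p_k}=i_k(w),
\]
which proves \eqref{eq:attain}.

Taking all $w_j=w\in(0,1)$ and using \eqref{eq:info} proves (c). If
$\KL(P_1\|P_0)<\infty$, then $i_0(0)=0$ and
$i_1(0)=\KL(P_1\|P_0)-\KL(P_1^T\|P_0^T)$. Taking all $w_j=0$ proves (d).

\emph{Step 4: sufficiency.}
Assume (b), and fix $j$. The last integrand in \eqref{eq:ik} is nonnegative and
lower semicontinuous in $w$. By Fatou's lemma, the sets
\[
F_k=\{w\in[0,1]:i_{jk}(w)\le d_{jk}\},\qquad k\in\{0,1\},
\]
are closed. We have $0\in F_0$ and $1\in F_1$, because $i_{jk}(k)=0$. By (b) and
\eqref{eq:info}, their union contains $(0,1)$. Since $[0,1]$ is connected, there
is a point $w_j\in F_0\cap F_1$. With these points, \eqref{eq:attain} gives (a).
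\end{proof}

\subsection*{Proof of Proposition~\ref{p:level}}

\begin{proof}
If (a) holds, then $G_D(c)\ge\max\{G_T(c),\beta-c\alpha\}$. Hence
$\Delta_w(T)\ge\Psi_w(\alpha,\beta)$, and Proposition~\ref{p:main} gives (b).

For the converse, we construct one problem in which
$\Delta_w(T)=\Psi_w(\alpha,\beta)$ for all $w$. We use the two-point spreading
of mass familiar from \cite{CW}. Let $D=(T,U)$ have law
$P_0=\mu_0\otimes\lambda$, and put $L=(d\mu_1/d\mu_0)(T)$.

If $\beta=\beta_T(\alpha)$, put $\Lambda=L$. Otherwise, consider the continuous
concave function $\beta-c\alpha-G_T(c)$. It is nonpositive at zero, negative for
large $c$, and positive somewhere by \eqref{eq:conj}. It is therefore positive
exactly on an interval $(a,b)$, with $0\le a<b<\infty$, and it vanishes at $a$
and $b$. Define
\[
\Lambda=\begin{cases}
L,&L\notin(a,b),\\
b,&L\in(a,b)\text{ and }U\le(L-a)/(b-a),\\
a,&\text{otherwise}.
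\end{cases}
\]

In both cases, put $P_1=\Lambda P_0$. Since $\E_0(\Lambda\mid T)=L$, the law of
$T$ under $P_1$ is $\mu_1$. Condition (C) holds because
$M\ll\mu_0\otimes\lambda$. In the second case, $G_D(c)=\E_0(\Lambda-c)_+$ equals
$G_T(c)$ for $c\notin(a,b)$, because $x\mapsto(x-c)_+$ is then affine on
$[a,b]$. Also, $G_D$ is affine on $[a,b]$, because $\Lambda$ takes no value in
$(a,b)$. Thus, in both cases,
\[
G_D(c)=\max\{G_T(c),\beta-c\alpha\}.
\]
By \eqref{eq:conj} and \eqref{eq:Delta}, $\beta_D(\alpha)=\beta$ and
$\Delta_w(T)=\Psi_w(\alpha,\beta)$. Under (b), Proposition~\ref{p:main} supplies
the required $V$.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:rate}}

\begin{proof}
Put $\delta=\beta-\beta_T(\alpha)$. We have $G_T'(x)=-\mu_0(L>x)$ and
$\beta_T(\alpha)=G_T(c)+c\alpha$. Taylor's formula gives
\begin{equation}\label{eq:cap}
\beta-x\alpha-G_T(x)=\delta-\int_c^x(x-y)q(y)\,dy,\qquad x\ge0.
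\end{equation}
The substitution $v=w/(1-w)$ gives
\begin{equation}\label{eq:opt}
\inf_{0<w<1}\frac{(1-w)d_0+wd_1}{\omega_w(c)}
=c\inf_{v>0}\Bigl(cd_0+d_1+\frac{d_0}{v}+cd_1v\Bigr)
=c\bigl(\sqrt{cd_0}+\sqrt{d_1}\bigr)^2.
\end{equation}

(i) Take $\beta=\beta_D(\alpha)$ and $d_k=I_k(T;V)$, which we may assume finite.
The function in \eqref{eq:cap} is at least $\delta-\bar q(x-c)^2/2$, and it is
nonpositive at $x=0$. The positive part of this parabola is therefore supported
in $[0,\infty)$. It is symmetric about $c$ and has area
$\{32\delta^3/(9\bar q)\}^{1/2}$. The function $\omega_w$ is log-convex, hence
convex, so Jensen's inequality gives
\[
\Psi_w(\alpha,\beta)\ge\omega_w(c)\{32\delta^3/(9\bar q)\}^{1/2}.
\]
Proposition~\ref{p:level} and \eqref{eq:opt} now yield \eqref{eq:bound}.

(ii) Here $\beta_T(\alpha)<1$, so all small $\delta>0$ correspond to values
$\beta\le1$. As $\delta\downarrow0$, the interval on which \eqref{eq:cap} is
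positive shrinks to $c$. On that interval, $q(x)/q(c)\to1$. The ratio
$\omega_w(x)/\omega_w(c)$ lies between $c/x$ and $(c/x)^2$, so it also tends to
one, uniformly in $w$. Hence
\[
\Psi_w(\alpha,\beta_T(\alpha)+\delta)
=\omega_w(c)\{32\delta^3/(9q(c))\}^{1/2}\{1+o(1)\},
\]
uniformly in $w$. For $w=1/2$, the left side is increasing in $\delta$ and
positive for $\delta>0$. Thus $\delta^*(d_0,d_1)\to0$ as $d_0+d_1\to0$. The
assertion follows from the uniform expansion, the definition of $\delta^*$, and
\eqref{eq:opt}.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:max}}

\begin{proof}
Use the notation of the proof of Proposition~\ref{p:main}. Put
$\tilde r=(r_0+r_1)/2$ and $R=\tilde rM$. The law $R$ is equivalent to $M$, and
$R^T=M^T$. Let $U=(U_1,U_2,\dots)$ be the binary digits of the conditional rank
of $D$ given $T$ under $R$. In this proof, $\lambda$ is the law of a sequence of
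independent fair bits.

Under $P_k$, the density of $(T,U)$ with respect to $P_k^T\otimes\lambda$ is
$r_k/\tilde r$. Write it as $1+g_k(T,U)$. Then $|g_k|\le1$, and
$\int g_k(t,u)\,\lambda(du)=0$ for almost every $t$.

By martingale convergence and atomlessness, we can partition the range of $T$,
up to a null set, into countably many Borel sets $C_j$ with the following
properties for both $k$. First, $P_k^T(C_j)\le\varepsilon^2$. Second, there is
an integer $n_j$ such that, for $t\in C_j$, the function $g_k(t,\cdot)$ is
within $\varepsilon$ in $L^2(\lambda)$ of its conditional expectation given the
first $n_j$ bits.

Choose pairwise disjoint sets $B_j\subset\mathbb N$ with $|B_j|=n_j$. On
$\{T\in C_j\}$, permute the bits of $U$ so that the first $n_j$ of them occupy
the positions in $B_j$. Call the result $U'$. Define successively
\[
Z_n=U'_n+\ind\{T\in A_n\}\pmod2,
\]
where the Borel set $A_n$ carries half of the mass of each of the measures
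\[
P_k\{T\in\cdot\,,\ (Z_1,\dots,Z_{n-1})=z,\ U'_n=u\}.
\]
These measures are atomless and finite in number, so $A_n$ exists by Lyapunov's
convexity theorem \cite{Lind}. By induction, $Z=(Z_n)$ has law $\lambda$ under
both hypotheses.

For fixed $t$, the map from $U$ to $Z$ permutes and flips coordinates. It is
therefore a bijection that preserves $\lambda$, and $Z$ is a complement of $T$.
Moreover, for $t\in C_j$, the conditional density of $Z$ under $P_k$, minus one,
is within $\varepsilon$ in $L^2(\lambda)$ of a function of $(Z_n)_{n\in B_j}$
that has norm at most one.

Let $f\in L^2(\lambda)$ have mean zero and norm one, and let $f_j$ be its
conditional expectation given the coordinates in $B_j$. The spaces of centered
functions of disjoint blocks are orthogonal, so $\sum_j\|f_j\|^2\le1$. For
$t\in C_j$ we have $|\E_k\{f(Z)\mid T=t\}|\le\|f_j\|+\varepsilon$. Consequently,
\[
\bigl\|\E_k\{f(Z)\mid T\}\bigr\|_{L^2(P_k)}
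\le\Bigl\{\sum_jP_k^T(C_j)\|f_j\|^2\Bigr\}^{1/2}+\varepsilon\le2\varepsilon.
\]
The supremum of the left side over $f$ is $\rho_k(T;Z)$. It remains to take
$V=\sum_n2^{-n}Z_n$ and to replace $\varepsilon$ by $\varepsilon/2$.
\end{proof}

\end{document}
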